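# A Short Proof of the Optimal Control Law for Asymmetric One-Step Delayed Information Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nayyar, Kalathil and Jain found the form of the optimal controller for a finite-horizon two-player LQG problem with a lower block triangular plant, in which Player 1's data reach Player 2 after one step and nothing is sent back. We give a short, self-contained proof. It covers state and output feedback, correlated subsystem noises and singular covariances, and it shows optimality among all measurable laws. The key observation is that a linear combination of past outputs that is uncorrelated with Player 1's state and history remains so at all later times. This splits two ordinary regulator problems off the cost, and the controller follows by completing squares. We also derive necessary and sufficient linear equations for the remaining gains, correcting the formulas in the arXiv version of the original paper.

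## I. Introduction

Controllers that share an objective often act on different data, because the links between them are slow or run in one direction. Linear laws then need not be optimal, even for LQG systems [2]. They are optimal for static Gaussian teams, as Radner showed [3], and for partially nested problems, which Ho and Chu reduced to static ones [4]. Linearity leaves open how to compress the growing observation history into a fixed number of statistics.

For two players, let $(d_{12},d_{21})$ denote the delays from Player 1 to Player 2 and back. The $(1,1)$ pattern was solved in the 1970s [5], [6]. For triangular plants, the $(0,\infty)$ pattern was solved under state feedback by Swigart and Lall [7], and under output feedback by Lessard and Lall [8] and by Lessard and A. Nayyar [9]. In [8] and [9], coupled estimation and control equations are derived and then reduced to linear ones.

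N. Nayyar, Kalathil and Jain [1] treated the $(1,\infty)$ pattern. Their main theorem expresses the optimal input through two state estimates and the current innovations. Their proof transforms the input and invokes Theorems 10 and 12 of [9], and it is given in outline for output feedback. Those theorems rest on a fictitious coordinator, several augmented LQG problems, and the passage from person-by-person to global optimality. Later, Liang et al. [10] studied asymmetric one-step delay within the class of linear strategies, using coupled Riccati equations. You and Zhang [11] gave a dynamic program for a class of partially nested problems. Its state includes an estimate of all private data, which in the present problem grow with time.

The closest methods split the state and input into orthogonal parts, and we borrow that plan. Lamperski and Lessard [12], extending [13], partition the noise history according to who observes it. They note that this fails for correlated noises and that an analogue for output feedback is unclear. Wang, Xiong and Ho [14] use another decomposition for correlated noises under state feedback. Afshari and Mahajan [15] combine splitting with completion of squares when the upstream state is observed exactly. Gattami and Khorsand [16] project onto the common information under output feedback and arrive at coupled Riccati equations. Table I compares the settings.

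| Work | Pattern | Observations | Subsystem noises |
|---|---|---|---|
| [12] | graphs, including $(1,\infty)$ | state | independent |
| [15] | $(0,\infty)$ | upstream state exact | independent |
| [8], [9], [16] | $(0,\infty)$ | output | may be correlated |
| [1] and here | $(1,\infty)$ | state or output | may be correlated |

*Table I. Settings of the closest results.*

What we add is a choice of subspace (Lemma 1) that makes the splitting work with noisy outputs, correlated noises and delay. The main theorem, Theorem 3, then follows from Pythagoras' theorem and completion of squares. Its proof needs no filter equations, coordinator, best-response argument or solution of another decentralized problem.

Our theorems are numbered as in [1]. Theorems 1 and 3 are its structural results, under slightly weaker hypotheses. Theorems 2 and 4 replace its gain formulas, for the reasons given in Remark 2. Theorem 5 treats its second pattern, $(1,0)$.

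## II. The $(1,\infty)$ information sharing pattern

We usually omit the time argument and write $a^+$ for $a(t+1)$. For $t=0,\dots,N-1$, the plant is

$$x^+=Ax+Bu+v,\qquad y=Cx+w,\qquad A_{12}=0,\quad B_{12}=0,\quad C_{12}=0. \tag{1}$$

Each vector has two blocks, one for each player. The vectors $x(0)$, $v(t)$, $w(t)$ are mutually independent, zero-mean and Gaussian, with covariances $\Sigma(0)$, $V$, $W$. These covariances may be singular and need not be block diagonal. State feedback is the case $C=I$, $W=0$.

Write $\|a\|_Q^2=\mathbb E[a'Qa]$. For $Q,S\succeq0$ and $R\succ0$, the players minimize

$$\operatorname{cost}(x,u)=\sum_{t=0}^{N-1}\big(\|x(t)\|_Q^2+\|u(t)\|_R^2\big)+\|x(N)\|_S^2. \tag{2}$$

Let $\mathcal H_i(t)=\{y_i(0{:}t-1),u_i(0{:}t-1)\}$. A control law chooses $u_i(t)$ as a Borel function of $\mathcal F_i(t)$, where

$$\mathcal F_1(t)=\{y_1(t),\mathcal H_1(t)\},\qquad \mathcal F_2(t)=\{y_2(t),\mathcal H_1(t),\mathcal H_2(t)\}. \tag{3}$$

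Orthogonality and projections refer to $L^2$, and $\oplus$ denotes an orthogonal sum. The span of the entries of a random vector $a$ is $\langle a\rangle$. Membership and orthogonality of vectors are meant entrywise. The projection of $a$ onto $\langle b\rangle$ is $\mathbb E[ab']\,\mathbb E[bb']^\dagger b$, where $\dagger$ is the pseudoinverse.

### 1) Linearity of the optimal control law

Let $x^0,y^0$ be the state and output when $u\equiv0$, and put

$$\mathcal C(t)=\langle y_1^0(0{:}t-1)\rangle,\qquad \mathcal Y(t)=\langle y^0(0{:}t-1)\rangle .$$

Both spaces are $\{0\}$ at $t=0$. Call an input process *linear* if at every time

$$u_1\in\mathcal C^+,\qquad u_2\in\mathcal Y+\langle y_2^0\rangle. \tag{4}$$

The following fact is classical [3], [4]. We include a proof.

**Proposition 1.** *Problem (1)–(3) has an almost surely unique optimal input, and it is linear. Every linear input is generated by a control law. Under a linear input, the conditional means of $x(t)$ given $\mathcal H_1(t)$ and given $(\mathcal H_1(t),\mathcal H_2(t))$ are its projections onto $\mathcal C(t)$ and $\mathcal Y(t)$.*

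*Proof.* By (1), $y_1(t)-y_1^0(t)$ is a linear function of $u_1(0{:}t-1)$, and $y(t)-y^0(t)$ is a linear function of $u(0{:}t-1)$. So each of the data sets $\mathcal H_1$, $(\mathcal H_1,\mathcal H_2)$, $\mathcal F_1$, $\mathcal F_2$ determines the zero-input versions of the outputs it contains. Conversely, under any law these zero-input outputs determine the data set, by induction on $t$. Hence control laws generate exactly those inputs for which each $u_i$ is a Borel function of the variables in its space in (4). This gives the second assertion, and joint Gaussianity gives the third.

An input of finite cost is square integrable. Let $\Pi$ project onto the span $\mathcal G$ of $x(0)$ and all the noises. An element of $\mathcal G$ orthogonal to the space for $u_i$ in (4) is centered and independent of $u_i$, hence orthogonal to $u_i$. Thus $\Pi u$ is a linear input. Its state is $\Pi x$, and

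$$\operatorname{cost}(x,u)=\operatorname{cost}(\Pi x,\Pi u)+\operatorname{cost}(x-\Pi x,u-\Pi u).$$

The last term is positive unless $u=\Pi u$. On the finite-dimensional space of linear inputs the cost is a strictly convex quadratic, so it has a unique minimizer. ∎

### 2) Summary statistics

From now on all inputs are linear. Table II lists the signals we use.

| Symbol | Definition |
|---|---|
| $\hat x$ | $\mathbb E[x\mid\mathcal H_1]$ |
| $z$ | $\mathbb E[x\mid\mathcal H_1,\mathcal H_2]$, written $\hat{\hat x}$ in [1] |
| $e$ | $x-z$ |
| $\delta$ | $z_1-\hat x_1$ |
| $\phi$ | $y_1-C_{11}\hat x_1$ |
| $\eta$ | $y-Cz$ |

*Table II. Estimates, errors and innovations.*

Since $x_1-x_1^0\in\mathcal C$ and $x-x^0\in\mathcal Y$, the signals $e,\delta,\phi,\eta$ do not depend on the input. Since $w\perp\mathcal Y$, the vectors $\phi$ and $\eta$ are the residuals of $y_1^0$ and $y^0$ after projection onto $\mathcal C$ and $\mathcal Y$, respectively. Therefore

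$$\mathcal C^+=\mathcal C\oplus\langle\phi\rangle,\qquad \mathcal Y+\langle y_2^0\rangle=\mathcal Y\oplus\langle\eta_2\rangle,\qquad \mathcal Y^+=\mathcal Y\oplus\langle\eta\rangle. \tag{5}$$

We now single out the part of Player 2's past data that says nothing about block 1.

**Lemma 1.** *Let*

$$\mathcal P(t)=\{\xi\in\mathcal Y(t):\ \xi\perp\mathcal C(t),\ \xi\perp x_1^0(t)\}.$$

*Then $\mathcal P\subseteq\mathcal P^+$ and $\mathcal Y=\mathcal C\oplus\mathcal P\oplus\langle\delta\rangle$.*

*Proof.* An element of $\mathcal P$ is orthogonal to $\mathcal C$, to $x_1^0$, and to the current noises $v,w$. It is therefore orthogonal to $y_1^0=C_{11}x_1^0+w_1$ and to $(x_1^0)^+=A_{11}x_1^0+v_1$, so it lies in $\mathcal P^+$.

Next, $\delta$ is the projection of $x_1^0$ onto the orthogonal complement of $\mathcal C$ in $\mathcal Y$. So an element of this complement is orthogonal to $x_1^0$ exactly when it is orthogonal to $\delta$. ∎

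Two regulator gains appear in the results. The first is defined by $P(N)=S$ and

$$\Omega=R+B'P^+B,\qquad K=-\Omega^{-1}B'P^+A,\qquad P=Q+K'RK+(A+BK)'P^+(A+BK). \tag{6}$$

The same recursion for $(A_{22},B_{22},Q_{22},R_{22},S_{22})$ defines $\check\Omega$, $J$, $\check P$ in place of $\Omega$, $K$, $P$. Both $\Omega$ and $\check\Omega$ are positive definite.

### State-feedback case

**Theorem 1.** *For problem (1)–(3) with $C=I$ and $W=0$, there are matrices $F(t)=\operatorname{diag}(F_{11}(t),F_{22}(t))$ such that the optimal control law is*

$$u=K\hat x+\begin{bmatrix}0\\ J(z_2-\hat x_2)\end{bmatrix}+F\begin{bmatrix}x_1-\hat x_1\\ x_2-z_2\end{bmatrix}. \tag{7}$$

**Theorem 2.** *In the setting of Theorem 1, put $\Sigma(t)=V$ for $t\ge1$, and let $\Sigma_{2|1}=\Sigma_{22}-\Sigma_{21}\Sigma_{11}^\dagger\Sigma_{12}$. The law (7) is optimal if and only if, at each time,*

$$\begin{aligned}
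&[\Omega(F-K)\Sigma]_{11}=0,\\
&[\Omega(F-K)\Sigma]_{22}+B_{22}'(\check P^+-P^+_{22})(A_{22}+B_{22}F_{22})\Sigma_{2|1}=0.
\end{aligned} \tag{8}$$

The Appendix obtains both theorems from the output-feedback argument.

### Output-feedback case

**Theorem 3 (main theorem).** *For problem (1)–(3), there are matrices $F_{11}(t)$, $F_{22}(t)$, $\hat K_{21}(t)$ such that the optimal control law is*

$$u=K\hat x+\begin{bmatrix}0&0\\ \hat K_{21}&J\end{bmatrix}(z-\hat x)+\begin{bmatrix}F_{11}\,(y_1-C_{11}\hat x_1)\\ F_{22}\,(y_2-C_{21}z_1-C_{22}z_2)\end{bmatrix}. \tag{9}$$

The proof is in the Appendix. It uses Proposition 1 and Lemma 1, and none of the material below.

### 3) Deriving the optimal gains

We first collect matrices that depend only on the plant and the noise. The Kalman predictor gain $L$ is given by

$$Y=C\Sigma C'+W,\qquad L=A\Sigma C'Y^\dagger,\qquad \Sigma^+=A\Sigma A'+V-LYL'.$$

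Let $M$ be the corresponding gain for $(A_{11},C_{11},V_{11},W_{11},\Sigma_{11}(0))$. A single subscript on a matrix denotes a block row. Put

$$s=\begin{bmatrix}\delta\\ \eta_1\\ \eta_2\end{bmatrix},\qquad U=\begin{bmatrix}C_{11}&I&0\end{bmatrix},\qquad Z=\begin{bmatrix}A_{11}&L_1\end{bmatrix}-MU.$$

**Lemma 2.** *Under any linear input,*

$$z^+=Az+Bu+L\eta,\qquad e^+=Ae+v-L\eta,\qquad \phi=Us,\qquad \delta^+=Zs. \tag{10}$$

*The covariance of $s$ is $\Xi=\operatorname{diag}(\Delta,Y)$, where $\Delta(0)=0$ and $\Delta^+=Z\Xi Z'$.*

The proof is in the Appendix. Define also

$$\alpha=\Xi U'(U\Xi U')^\dagger,\quad \beta=\Xi Z'(Z\Xi Z')^\dagger,\quad \Xi_c=\alpha U\Xi,\quad \Xi_p=(I-\alpha U-\beta Z)\Xi.$$

Now take any gains $F_{11},F_{22},\hat K_{21}$. Starting from $\Theta(0)=0$, compute forward

$$\begin{gathered}
T=\begin{bmatrix}I\\ \Theta\end{bmatrix},\qquad H=\hat K_{21}+J\Theta,\qquad G=\begin{bmatrix}F_{11}C_{11}&F_{11}&0\\ H&0&F_{22}\end{bmatrix},\\
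X=\begin{bmatrix}AT&L\end{bmatrix}+BG,\qquad \Theta^+=X_2\beta.
\end{gathered} \tag{11}$$

Starting from $\Lambda(N)=(S_{21}+S_{22}\Theta(N))\Delta(N)$, compute backward

$$\begin{gathered}
D=P^+X\Xi_c+\begin{bmatrix}0\\ \check P^+X_2\Xi_p+\Lambda^+\beta'\end{bmatrix},\\
\Lambda=(Q_{21}+Q_{22}\Theta)\Delta+A_{22}'D_{21},\qquad \Psi=RG\Xi+B'D.
\end{gathered} \tag{12}$$

Here $D$ and $\Psi$ have three block columns, matching $s$. Every matrix computed in (11) and (12) is affine in the gains.

**Theorem 4.** *For problem (1)–(3) and any gains, the estimates under the law (9) satisfy*

$$\hat x^+=(A+BK)\hat x+X\alpha\phi,\qquad z^+=Az+Bu+L\eta,\qquad \hat x(0)=z(0)=0. \tag{13}$$

*The law is optimal if and only if, at each time,*

$$\Psi_{11}C_{11}'+\Psi_{12}=0,\qquad \Psi_{21}=0,\qquad \Psi_{23}=0. \tag{14}$$

*These linear equations for the gains always have a solution.*

The proof is in the Appendix.

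**Remark 1.** The proof identifies (14) as the optimality conditions of a deterministic linear-quadratic problem with state $\Theta$, input $(F_{11},F_{22},H)$ and nonnegative stage costs. Ordinary dynamic programming therefore finds the gains in $N$ steps whose size does not depend on $N$.

**Remark 2 (relation to [1]).** In (9) we include the factor $C_{11}$ and condition $z$ on both histories, as the proof and the filter in [1] do. Three further differences concern the gains.

First, [1] describes $\hat K_{21}$ as Player 2's optimal gain and refers to [9, Theorem 12]. It is not, in general, the numerical gain that [9] assigns to the same plant. Take scalar blocks, $N=2$, $B=Q=S=V=W=\Sigma(0)=I$, and

$$A=\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad C=\begin{bmatrix}1&0\\1&0\end{bmatrix},\qquad R=\begin{bmatrix}2&1\\1&2\end{bmatrix}.$$

At $t=1$ we have $J=0$, $\mathbb E[x_1\phi]=3/2$ and $\mathbb E[\phi\delta]=\mathbb E[\delta^2]=1/6$. The last input minimizes $\mathbb E[3u_1^2+2u_1u_2+3u_2^2+2x_1u_1]$, so

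$$u_2=-\tfrac13\,\mathbb E[u_1\mid\mathcal F_2],\qquad \mathbb E[(3u_1+u_2+x_1)\phi]=0.$$

If $F_{11}(1)=0$, then $u_1,u_2\in\mathcal C$ and the second equation fails. Multiplying the first by $\delta$ and taking expectations thus gives $\hat K_{21}(1)=-F_{11}(1)/3\ne0$. The last gain in [9, eq. (23)] is $-\check\Omega^{-1}[B'SA]_{21}=0$.

Second, Theorem 4 of [1] as printed has $\tilde B'M(N)=0$, in its notation. Its equations then force $F(N-1)=0$, which the same example rules out.

Third, the state-feedback filter for $\hat x_2$ in [1] omits the term $B_{22}F_{22}\Sigma_{21}\Sigma_{11}^\dagger\phi$. This term reflects what Player 1 infers about $u_2$ from $\phi$ when the noises are correlated. Equations (8) take it into account.

## III. The $(1,0)$ information sharing pattern

Now let $A,B,C$ be arbitrary, let $\mathcal F_1(t)=\{y(0{:}t),u(0{:}t-1)\}$, and keep $\mathcal F_2(t)$, the noises and the cost as before.

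**Theorem 5.** *The optimal control law for this pattern is $u=Kz+F(y-Cz)$, where $F(t)$ is any block upper triangular solution of*

$$[(\Omega F+B'P^+L)Y]_{ij}=0,\qquad 1\le i\le j\le2. \tag{15}$$

*Such a solution exists.*

The proof is in the Appendix.

## IV. Future Work

Lemma 1 uses only the fact that the uncontrolled upstream block evolves and is measured on its own. A chain of players has one such subspace for each initial segment, and it would be useful to know whether these give an equally short proof. We have not treated chains or the infinite horizon.

## Appendix: Proofs of Theorems and Lemmas

Sums run over $t=0,\dots,N-1$. We use the standard completion of squares [17]. Suppose $a^+=Aa+Bb+r$, with $a(0)=0$ and $r(t)$ orthogonal to $a(t)$ and $b(t)$. Expanding with (6) gives

$$\|a\|_Q^2+\|b\|_R^2+\|a^+\|_{P^+}^2=\|a\|_P^2+\|b-Ka\|_\Omega^2+\|r\|_{P^+}^2,$$

and summing gives

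$$\operatorname{cost}(a,b)=\sum\big(\|b-Ka\|_\Omega^2+\|r\|_{P^+}^2\big). \tag{16}$$

The same identity holds for the data of block 2, with $J,\check\Omega,\check P$.

### Proof of Theorem 3

Write

$$x=\hat x+\check x+\tilde x,\qquad u=\hat u+\check u+\tilde u,$$

where a hat denotes projection onto $\mathcal C$, a check denotes projection onto $\mathcal P$, and a tilde denotes the remainder.

*The input.* By Lemma 1, $\mathcal P\subseteq\mathcal P^+\perp\mathcal C^+$, so $\phi\perp\mathcal P$. Hence, by (5) and Lemma 1, a linear input amounts to three free choices at each time:

$$\hat u\in\mathcal C,\qquad \check u=\begin{bmatrix}0\\ \check u_2\end{bmatrix}\ \text{with}\ \check u_2\in\mathcal P,\qquad \tilde u=\begin{bmatrix}F_{11}\phi\\ H\delta+F_{22}\eta_2\end{bmatrix}, \tag{17}$$

where $F_{11},F_{22},H$ are arbitrary matrices.

*The state.* We have $\check x_1=0$, because $x_1\in\mathcal C+\langle x_1^0\rangle$. Put $q=A\tilde x+B\tilde u+v$, so that

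$$x^+=(A\hat x+B\hat u)+(A\check x+B\check u)+q.$$

The first bracket lies in $\mathcal C\subseteq\mathcal C^+$ and the second in $\mathcal P\subseteq\mathcal P^+$. If $\hat q$ and $\check q$ are the projections of $q$ onto $\mathcal C^+$ and $\mathcal P^+$, it follows that

$$\begin{aligned}
\hat x^+&=A\hat x+B\hat u+\hat q, & \hat x(0)&=0,\\
\check x_2^+&=A_{22}\check x_2+B_{22}\check u_2+\check q_2, & \check x_2(0)&=0,\\
\tilde x^+&=q-\hat q-\check q, & \tilde x(0)&=x(0).
\end{aligned} \tag{18}$$

By the last line and induction, the processes $\tilde x,q,\hat q,\check q$ depend on the input only through $\tilde u$. Also $q\perp\mathcal C\oplus\mathcal P$, so the same two inclusions give $\hat q\perp\mathcal C$ and $\check q\perp\mathcal P$.

*The cost.* By orthogonality,

$$\operatorname{cost}(x,u)=\operatorname{cost}(\hat x,\hat u)+\operatorname{cost}(\check x,\check u)+\operatorname{cost}(\tilde x,\tilde u).$$

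Applying (16) to the first two lines of (18) yields

$$\operatorname{cost}(x,u)=\sum\big(\|\hat u-K\hat x\|_\Omega^2+\|\check u_2-J\check x_2\|_{\check\Omega}^2\big)+\Phi(\tilde u), \tag{19}$$

where

$$\Phi(\tilde u)=\operatorname{cost}(\tilde x,\tilde u)+\sum\big(\|\hat q\|_{P^+}^2+\|\check q_2\|_{\check P^+}^2\big).$$

For any $\tilde u$, the recursive choices $\hat u=K\hat x$ and $\check u_2=J\check x_2$ are allowed in (17), and they make the sum in (19) vanish. The optimal input, which exists and is linear by Proposition 1, must therefore satisfy both.

Finally, Lemma 1 gives $z_2=\hat x_2+\check x_2+\Theta\delta$ for some matrix $\Theta$. Substituting $\check u_2=J(z_2-\hat x_2-\Theta\delta)$ into (17) gives (9), with $\hat K_{21}=H-J\Theta$. ∎

### Proof of Theorems 1 and 2

Under state feedback, $Ax+Bu\in\mathcal Y^+$, its first block lies in $\mathcal C^+$, and $v\perp\mathcal Y^+$. Hence $\delta^+=0$ and $e^+=v$. Also $\delta(0)=0$. So (9) reduces to (7), which proves Theorem 1.

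Since $\delta=0$, we have $\mathcal Y=\mathcal C\oplus\mathcal P$, $\tilde x=e=\eta$ and $\phi=\eta_1$, and $\eta$ has covariance $\Sigma$. Under (7) with any block diagonal $F$, the sum in (19) vanishes, $\tilde u=F\eta$, and $q=(A+BF)\eta+v$.

Let $\nu$ be the residual of $\eta$ after projection onto $\langle\eta_1\rangle$. Then $\nu\in\mathcal P^+$, $\nu_1=0$, and $\nu_2$ has covariance $\Sigma_{2|1}$. Thus $\hat q+\check q=(A+BF)\eta$ and $\check q=(A+BF)\nu$. Up to a constant, $\Phi$ equals

$$\sum\Big(\|F\eta\|_R^2+\|(A+BF)\eta\|_{P^+}^2+\|(A_{22}+B_{22}F_{22})\nu_2\|^2_{\check P^+-P_{22}^+}\Big).$$

Each summand is a nonnegative quadratic in $F(t)$ alone, hence convex. Setting its gradients in $F_{11}$ and $F_{22}$ to zero, and using $B'P^+A=-\Omega K$, gives (8). ∎

### Proof of Lemma 2

This is the usual derivation of the Kalman predictor. Assume inductively that $e$ has covariance $\Sigma$, and write $x^+=(Az+Bu)+(Ae+v)$. The first bracket lies in $\mathcal Y^+$. The second is orthogonal to $\mathcal Y$, and its projection onto the span of $\eta=Ce+w$ is $L\eta$. By (5), this gives the formulas for $z^+$ and $e^+$, and $e^+$ has covariance $\Sigma^+$.

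The same argument for block 1, with $\mathcal C$ in place of $\mathcal Y$, gives $\hat x_1^+=A_{11}\hat x_1+B_{11}u_1+M\phi$. By definition, $\phi=C_{11}\delta+\eta_1=Us$. Subtracting the two predictors gives $\delta^+=A_{11}\delta+L_1\eta-M\phi=Zs$. The formula for $\Xi$ follows from $\delta\in\mathcal Y$ and $\eta\perp\mathcal Y$. ∎

### Proof of Theorem 4

By (5) and Lemma 1,

$$\mathcal Y^+=\mathcal C\oplus\langle\phi\rangle\oplus\mathcal P^+\oplus\langle\delta^+\rangle .$$

The vector $s$ lies in $\mathcal Y^+$ and is orthogonal to $\mathcal C$. By (10), it therefore splits as

$$s=\alpha\phi+\nu+\beta\delta^+,\qquad \nu\in\mathcal P^+,$$

where $\alpha\phi$ and $\nu$ have covariances $\Xi_c$ and $\Xi_p$.

Consider (9) with arbitrary gains. We show by induction that $\tilde x=e+T\delta$. The first block, $\tilde x_1=x_1-\hat x_1=e_1+\delta$, holds at all times, and the second holds at $t=0$. If it holds at time $t$, then $z_2-\hat x_2=\check x_2+\Theta\delta$. So the three parts of (9) are $\hat u=K\hat x$, $\check u_2=J\check x_2$ and $\tilde u=Gs$. By (10),

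$$q=A(e+T\delta)+BGs+v=Xs+e^+.$$

Since $e^+\perp\mathcal Y^+$, we obtain

$$\hat q=X\alpha\phi,\qquad \check q=X\nu,\qquad \tilde x_2^+=e_2^++X_2\beta\delta^+.$$

This completes the induction, and (13) follows from (18) and (10).

By (19), the cost of the law is $\operatorname{cost}(e,0)+f$, where the first term does not depend on the gains and

$$\begin{aligned}
f={}&\sum\big[\operatorname{tr}(QT\Delta T')+\operatorname{tr}(RG\Xi G')+\operatorname{tr}(P^+X\Xi_cX')+\operatorname{tr}(\check P^+X_2\Xi_pX_2')\big]\\
&+\operatorname{tr}\big(ST(N)\Delta(N)T(N)'\big).
\end{aligned}$$

Because $\Theta(t)$ depends only on earlier gains, we may use $(F_{11},F_{22},H)$ as the free variables. In these variables $f$ is a nonnegative quadratic polynomial, so its minimizers are exactly its critical points. By Theorem 3, minimizers exist and are exactly the gains that give an optimal law.

It remains to differentiate, which is the usual costate calculation [18]. Write $\mathrm d$ for the differential and $A\bullet B=\operatorname{tr}(A'B)$. From (11),

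$$\mathrm dX=\begin{bmatrix}0&0&0\\ A_{22}\,\mathrm d\Theta&0&0\end{bmatrix}+B\,\mathrm dG,\qquad \mathrm d\Theta^+=\mathrm dX_2\,\beta.$$

Using (12),

$$\begin{aligned}
\tfrac12\,\mathrm df
&=\sum\big[(Q_{21}+Q_{22}\Theta)\Delta\bullet\mathrm d\Theta+RG\Xi\bullet\mathrm dG+D\bullet\mathrm dX-\Lambda^+\bullet\mathrm d\Theta^+\big]+\Lambda(N)\bullet\mathrm d\Theta(N)\\
&=\sum\big[\Psi\bullet\mathrm dG+\Lambda\bullet\mathrm d\Theta-\Lambda^+\bullet\mathrm d\Theta^+\big]+\Lambda(N)\bullet\mathrm d\Theta(N)\\
&=\sum\Psi\bullet\mathrm dG,
\end{aligned}$$

since $\mathrm d\Theta(0)=0$. The coefficients of $\mathrm dF_{11}$, $\mathrm dH$ and $\mathrm dF_{22}$ are the three left-hand sides of (14). ∎

### Proof of Theorem 5

Both players know all past inputs, so they can compute their zero-input outputs without triangularity. The proof of Proposition 1 then shows that it suffices to consider inputs $u=\bar u+F\eta$, with $\bar u\in\mathcal Y$ and $F$ block upper triangular, and that all such inputs are admissible.

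The derivation of $z^+$ and $e^+$ in Lemma 2 did not use triangularity either. Hence $z^+=Az+B\bar u+(L+BF)\eta$. By orthogonality and (16),

$$\operatorname{cost}(x,u)=\operatorname{cost}(e,0)+\sum\big(\|\bar u-Kz\|_\Omega^2+\|F\eta\|_R^2+\|(L+BF)\eta\|_{P^+}^2\big).$$

So $\bar u=Kz$ at the optimum. The last two terms form a nonnegative quadratic in $F(t)$, which attains its minimum exactly at the solutions of (15). ∎
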